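# A Short Proof of the PAC-Bayesian Theorem for Domain Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the PAC-Bayesian domain adaptation theorem of Germain, Habrard, Laviolette and Morvant, including the generalization bound behind their algorithm PBDA. The existing proofs of this bound estimate the source risk and the domain disagreement separately by Catoni's method. We show that one exponential moment of independent Bernoulli variables is enough. On the one hand, this yields a bound that is strictly smaller for every choice of the original parameters. On the other hand, the same argument gives their three multisource generalization bounds at once.

## 1 Introduction

A doctor who moves to a new hospital relies on experience gained with other patients. A classifier is in the same position when it is trained on a *source* distribution and used on a different *target* distribution. Domain adaptation theory bounds its target error by its source error, a divergence between the domains, and a term comparing their labels (Ben-David et al., 2010).

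Germain, Habrard, Laviolette and Morvant (2015), hereafter GHLM, proved such a result for the Gibbs classifier. It has a population form (their Theorem 9) and an empirical form (their Theorem 11), from which they derive PBDA. We prove both. The population form, which GHLM call their main result, is already an immediate consequence of an identity of Lacasse et al. (2006), and we claim no progress on that step. Our simplification concerns the empirical form, where all the probabilistic work lies.

It rests on two observations. First, the source risk contains half of the source disagreement, and the signed domain disagreement subtracts it again. This quantity therefore never needs to be estimated. Second, what remains is a sum of independent Bernoulli terms. Hoeffding's lemma controls the whole sum at a lower cost than the original bound pays for the domain disagreement alone.

Section 2 states the theorem and reviews earlier proofs. Section 3 contains our proof, which Section 4 extends to several sources. We compare the arguments in Section 5 and conclude in Section 6. For completeness, Appendix B derives the two other empirical variants given by GHLM.

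## 2 Related Works

### 2.1 Notations and Setting

Let $P_S$ and $P_T$ be distributions on $X\times\{-1,+1\}$, with marginals $D_S$ and $D_T$ on $X$. We observe independent samples $S=\{(\mathbf x_i^s,y_i^s)\}_{i=1}^m\sim(P_S)^m$ and $T=\{\mathbf x_i^t\}_{i=1}^m\sim(D_T)^m$. We identify each sample with its empirical distribution.

Let $\mathcal H$ be a set of classifiers $h:X\to\{-1,+1\}$, with $(h,\mathbf x)\mapsto h(\mathbf x)$ measurable. For a distribution $\rho$ on $\mathcal H$, the Gibbs risk on $P$ is
$$R_P(G_\rho)=\mathbf E_{h\sim\rho}\,\mathbf E_{(\mathbf x,y)\sim P}\,\mathbf I[h(\mathbf x)\ne y].$$

To a pair $g=(h,h')$ we attach the indicators of *joint error* and of *disagreement*,
$$a_g(\mathbf x,y)=\mathbf I[h(\mathbf x)\neq y]\,\mathbf I[h'(\mathbf x)\neq y],\qquad b_g(\mathbf x)=\mathbf I[h(\mathbf x)\neq h'(\mathbf x)].$$
We write $e_P(g)=\mathbf E_P\,a_g$ and $d_D(g)=\mathbf E_D\,b_g$. Replacing the argument $g$ by $\rho$ means averaging over $g\sim\rho^2$. The *domain disagreement* and the joint error deviation are
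$$\operatorname{dis}_\rho(D_S,D_T)=\big|d_{D_T}(\rho)-d_{D_S}(\rho)\big|,\qquad \lambda_\rho=\big|e_{P_T}(\rho)-e_{P_S}(\rho)\big|.$$
Finally, $\mathrm{KL}(\rho\|\pi)=\mathbf E_\rho\ln\frac{d\rho}{d\pi}$ if $\rho\ll\pi$, and $+\infty$ otherwise.

### 2.2 The Domain Adaptation Theorem

**Theorem 1** (GHLM, Theorems 9 and 11).

*(a) For every $\rho$ on $\mathcal H$,*
$$R_{P_T}(G_\rho)\le R_{P_S}(G_\rho)+\tfrac12\operatorname{dis}_\rho(D_S,D_T)+\lambda_\rho .$$

*(b) Fix a prior $\pi$ on $\mathcal H$, $\delta\in(0,1]$ and $c,\alpha>0$. Put $c'=\frac{c}{1-e^{-c}}$ and $\alpha'=\frac{2\alpha}{1-e^{-2\alpha}}$. With probability at least $1-\delta$, every $\rho$ on $\mathcal H$ satisfies*
$$R_{P_T}(G_\rho)\le c'R_S(G_\rho)+\frac{\alpha'}2\operatorname{dis}_\rho(S,T)+\Big(\frac{c'}c+\frac{\alpha'}\alpha\Big)\frac{\mathrm{KL}(\rho\|\pi)+\ln\frac3\delta}{m}+\lambda_\rho+\frac{\alpha'-1}2 .$$

### 2.3 Earlier Proofs and Borrowed Ideas

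GHLM obtain (b) by inserting three estimates into (a). One is the theorem of Catoni (2007) for the source risk. The other two handle the two signs of the domain disagreement, by adapting Catoni's proof to a rescaled three-valued loss. The most economical proof we know is in the journal version (Germain et al., 2020, Section 5). It derives the estimates from one Catoni-type theorem for bounded losses, but still treats the domain disagreement separately. More recently, Huang et al. (2026) reprove (a) by the same identity as GHLM, and combine it with a bound on the source risk only.

Two earlier works are close to our argument. Germain et al. (2012) apply a single Seeger-type bound to a loss combining the source error with a signed domain disagreement. Germain et al. (2016) bound the source joint error and the target disagreement, each by Catoni's method, for a different theorem involving a density ratio.

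The risk decomposition and the use of pairs of voters are due to Lacasse et al. (2006). Combining the inequalities of Hoeffding, Markov and Jensen is standard in PAC-Bayesian theory; see Alquier (2024, Theorem 2.1) or Pentina and Lampert (2014, Lemma 2). Our contribution is to show that one use of this elementary scheme, on the right quantity, gives Theorem 1(b) for all values of its parameters.

## 3 A Short Proof of the Domain Adaptation Theorem

### 3.1 Choosing the Quantity to Estimate

Fix $(\mathbf x,y)$, and let $w$ be the probability that $h\sim\rho$ misclassifies it. Two independent voters both err with probability $w^2$, and they disagree with probability $2w(1-w)$. Integrating $w=w^2+w(1-w)$ against any distribution $P$ with marginal $D$ gives the identity of Lacasse et al.:
$$R_P(G_\rho)=e_P(\rho)+\tfrac12 d_D(\rho).\tag{1}$$

We take the first term from the source and the second from the target:
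$$Q=e_{P_S}+\tfrac12 d_{D_T},\qquad \widehat Q=e_S+\tfrac12 d_T .$$
Equation (1), applied to $P_T$, $P_S$ and $S$ in turn, gives
$$R_{P_T}(G_\rho)=Q(\rho)+e_{P_T}(\rho)-e_{P_S}(\rho)\ \le\ Q(\rho)+\lambda_\rho,\tag{2}$$
$$Q(\rho)=R_{P_S}(G_\rho)+\tfrac12\big(d_{D_T}(\rho)-d_{D_S}(\rho)\big)\ \le\ R_{P_S}(G_\rho)+\tfrac12\operatorname{dis}_\rho(D_S,D_T),\tag{3}$$
$$\widehat Q(\rho)=R_S(G_\rho)+\tfrac12\big(d_T(\rho)-d_S(\rho)\big)\ \le\ R_S(G_\rho)+\tfrac12\operatorname{dis}_\rho(S,T).\tag{4}$$
It remains to compare $Q$ with $\widehat Q$, and only in one direction.

### 3.2 A Generalization Bound from One Exponential Moment

**Theorem 2.** *Fix a prior $\pi$ on $\mathcal H$, $\delta\in(0,1]$ and $\alpha>0$. With probability at least $1-\delta$, every $\rho$ on $\mathcal H$ satisfies*
$$R_{P_T}(G_\rho)\le R_S(G_\rho)+\frac12\operatorname{dis}_\rho(S,T)+\frac1\alpha\cdot\frac{\mathrm{KL}(\rho\|\pi)+\frac12\ln\frac1\delta}{m}+\lambda_\rho+\frac{5\alpha}{16}.$$

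*Proof.* For a fixed pair $g$, let
$$\phi(g)=2\alpha m\big(Q(g)-\widehat Q(g)\big)=\sum_{i=1}^m2\alpha\big(e_{P_S}(g)-a_g(\mathbf x_i^s,y_i^s)\big)+\sum_{i=1}^m\alpha\big(d_{D_T}(g)-b_g(\mathbf x_i^t)\big).$$
The $2m$ summands are independent. Each has the form $s(\mathbf EB-B)$ with $B$ Bernoulli, so its exponential has mean at most $e^{s^2/8}$ (Lemma 1, proved in Appendix A). Hence
$$\mathbf E_{S,T}\,e^{\phi(g)}\le e^{m(4\alpha^2+\alpha^2)/8}=e^{5m\alpha^2/8}.$$
By Fubini's theorem, the mean of $Z=\mathbf E_{g\sim\pi^2}\,e^{\phi(g)}$ obeys the same bound. By Markov's inequality, with probability at least $1-\delta$,
$$\ln Z\le\tfrac58m\alpha^2+\ln\tfrac1\delta.\tag{5}$$

This event does not depend on $\rho$. Take any $\rho$ with finite $\mathrm{KL}(\rho\|\pi)$, since otherwise there is nothing to prove, and let $r=d\rho/d\pi$. Jensen's inequality gives
$$\ln Z\ \ge\ \ln\mathbf E_{g\sim\rho^2}\frac{e^{\phi(g)}}{r(h)\,r(h')}\ \ge\ 2\alpha m\big(Q(\rho)-\widehat Q(\rho)\big)-2\,\mathrm{KL}(\rho\|\pi).\tag{6}$$
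From (5) and (6),
$$Q(\rho)\le\widehat Q(\rho)+\frac{2\,\mathrm{KL}(\rho\|\pi)+\ln\frac1\delta}{2\alpha m}+\frac{5\alpha}{16}.$$
We conclude by (2) and (4). ∎

### 3.3 Recovering the Original Statement

*Proof of Theorem 1.* Part (a) is (2) followed by (3). For part (b), note that $c'\ge1$ and
$$\alpha'=\alpha+\frac{\alpha}{\tanh\alpha}\ge\alpha+1,\qquad\text{so that}\qquad\frac{\alpha'-1}2\ge\frac\alpha2>\frac{5\alpha}{16}.$$
Each of the five terms in Theorem 2 is thus at most the corresponding term in (b), and the last one is strictly smaller. ∎

## 4 Generalization to Multisource Domain Adaptation

### 4.1 Multisource Setting

Consider sources $P_{S_1},\dots,P_{S_n}$, with samples $S_j\sim(P_{S_j})^m$ independent of $T$. For a distribution $v$ on $\{1,\dots,n\}$, let $P_S^v=\sum_jv_jP_{S_j}$. Let $S^v=\sum_jv_jS_j$ be the corresponding mixture of empirical distributions, and put $\lambda_\rho^v=|e_{P_T}(\rho)-e_{P_S^v}(\rho)|$.

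Since (1) holds for every distribution, (2)–(4) hold for $P_S^v$ and $S^v$. In particular, (2) and (3) give Theorem 14 of GHLM.

### 4.2 A Bound Uniform in the Source Weights

As in Theorem 17 of GHLM, we place a prior on the sources too.

**Theorem 3.** *Fix priors $\pi$ on $\mathcal H$ and $u$ on $\{1,\dots,n\}$, $\delta\in(0,1]$ and $\alpha>0$. With probability at least $1-\delta$, all $\rho$ and $v$ satisfy*
$$R_{P_T}(G_\rho)\le R_{S^v}(G_\rho)+\frac12\operatorname{dis}_\rho(S^v,T)+\frac{2\,\mathrm{KL}(\rho\|\pi)+\mathrm{KL}(v\|u)+\ln\frac1\delta}{2\alpha m}+\lambda_\rho^v+\frac{5\alpha}{16}.$$

*Proof.* Define $Q_j$, $\widehat Q_j$ and $\phi_j$ as in Section 3, using source $j$. The mean of $Z=\mathbf E_{(j,g)\sim u\times\pi^2}\,e^{\phi_j(g)}$ is at most $e^{5m\alpha^2/8}$, so (5) holds with probability at least $1-\delta$.

We may assume that both divergences are finite. The density of $v\times\rho^2$ with respect to $u\times\pi^2$ is $(v_j/u_j)\,r(h)\,r(h')$, so (6) becomes
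$$\ln Z\ge2\alpha m\sum_jv_j\big(Q_j(\rho)-\widehat Q_j(\rho)\big)-2\,\mathrm{KL}(\rho\|\pi)-\mathrm{KL}(v\|u).$$
By linearity, $\sum_jv_jQ_j$ and $\sum_jv_j\widehat Q_j$ are the quantities $Q$ and $\widehat Q$ for $P_S^v$ and $S^v$. We conclude by (5), (2) and (4). ∎

The termwise comparison of Section 3.3 now yields the three multisource generalization bounds of GHLM:

- Their Theorem 17 follows directly.
- Their Theorem 15, where $v$ is fixed, follows by taking $u=v$.
- Their Theorem 16, where the distribution on $\mathcal H$ is fixed, follows by taking $\rho=\pi$. Our coefficient $\frac1{2\alpha}$ is below its coefficient $\frac{c'}c+\frac{\alpha'}{2\alpha}$.

## 5 Discussions

### 5.1 Comparison with the Earlier Proofs

The table lists what each proof of Theorem 1(b) uses besides identity (1), Markov's inequality and Jensen's inequality.

| | GHLM | Section 3 |
|---|---|---|
| High-probability events | three, with a union bound | one |
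| PAC-Bayesian theorem invoked | Catoni's | none |
| Separate theorem on $\operatorname{dis}_\rho$ | yes (Theorem 7, Appendix C) | no |
| Moment estimate | Maurer's convex comparison lemma, then a binomial computation | Hoeffding's lemma for a Bernoulli variable |
| Nonlinear transform of the risk to invert | yes | no |

It may seem surprising that Hoeffding's lemma can replace Catoni's theorem, which is sharper for small risks. The reason is that the bound in (b) cannot have a fast rate anyway. It contains $\frac\alpha2+\frac{\mathrm{KL}(\rho\|\pi)+\ln(3/\delta)}{\alpha m}$, which is at least of order $m^{-1/2}$ for every $\alpha$.

The cancellation of the source disagreement is what makes the constants fit. Suppose we used a loss in the style of Germain et al. (2012), with source part $\mathbf I[h(\mathbf x)\ne y]-\frac12b_g(\mathbf x)$. This has the same $\rho^2$-average as $a_g$, but its range has length $\frac32$ rather than $1$. Hoeffding's lemma would then give $\frac{10\alpha}{16}$ in place of $\frac{5\alpha}{16}$, and the comparison of Section 3.3 would fail for small $\alpha$.

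### 5.2 Sample Sizes and Hyperparameters

Our proof does not pair source examples with target examples. If $T$ has size $m'$, fix $t>0$ and take $\phi=t(Q-\widehat Q)$. The same steps prove Theorem 2 with its third and fifth terms replaced by
$$\frac{2\,\mathrm{KL}(\rho\|\pi)+\ln\frac1\delta}{t}+\frac t8\Big(\frac1m+\frac1{4m'}\Big).$$

Before convex relaxation, PBDA minimizes $Cm\,R_S(G_\rho)+Am\operatorname{dis}_\rho(S,T)+\mathrm{KL}(\rho\|\pi)$. When $\lambda_\rho$ is neglected, Theorem 2 leads to this objective with $C=2A=\alpha$. A one-parameter family of bounds thus dominates the two-parameter family in (b). Tuning $A$ separately may still help in practice, since $\lambda_\rho$ depends on $\rho$.

## 6 Conclusion and Future Work

The generalization bound behind PBDA and its multisource versions follow, with smaller constants, from a one-sided estimate of the source joint error plus half the target disagreement. The absolute value in the domain disagreement enters only afterwards, through the deterministic inequality (4). It would be interesting to test whether the choice $C=2A$ eases hyperparameter selection when no target labels are available.

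## Appendix A: A Tool

**Lemma 1** (Hoeffding, 1963). *If $B$ is Bernoulli with mean $p$, then $\mathbf E\,e^{s(p-B)}\le e^{s^2/8}$ for every real $s$.*

*Proof.* The logarithm of the left side is $\psi(s)=sp+\ln(1-p+pe^{-s})$. We have $\psi(0)=\psi'(0)=0$ and $\psi''(s)=q(1-q)\le\frac14$, where $q=pe^{-s}/(1-p+pe^{-s})$. Taylor's formula gives $\psi(s)\le s^2/8$. ∎

## Appendix B: The Seeger-Type and McAllester-Type Variants

Nothing above depends on this appendix. We derive Theorems 10 and 12 of GHLM by their route, except that we keep the sign of $\Delta=d_{D_T}(\rho)-d_{D_S}(\rho)$. This avoids their four-case lemma on absolute values.

Let $\mathrm{kl}(q\|p)$ be the divergence between Bernoulli laws with means $q$ and $p$. We use the following supervised result.

**Theorem 4** (Seeger, 2002; Maurer, 2004). *Fix a $[0,1]$-valued loss, a prior $\mu_0$ on its parameter space and $\delta\in(0,1]$. With probability at least $1-\delta$ over an i.i.d. $m$-sample, the empirical and true average losses of every posterior $\mu$ satisfy*
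$$\mathrm{kl}\big(\widehat L(\mu)\,\|\,L(\mu)\big)\le\tfrac1m\Big[\mathrm{KL}(\mu\|\mu_0)+\ln\tfrac{2\sqrt m}\delta\Big].$$

Maurer assumes $m\ge8$ in order to show that $\sum_{k=0}^m\binom mk(\frac km)^k(1-\frac km)^{m-k}\le2\sqrt m$. For $m\le7$, this inequality holds by direct evaluation.

**Theorem 5** (GHLM, Theorems 10 and 12). *Fix $\pi$ and $\delta\in(0,1]$, and write $K=\mathrm{KL}(\rho\|\pi)$. Each of the following statements holds with probability at least $1-\delta$, simultaneously for all $\rho$.*

*(a) We have $R_{P_T}(G_\rho)\le\sup\mathcal R_\rho+\frac12\sup\mathcal D_\rho+\lambda_\rho$, where*
$$\mathcal R_\rho=\Big\{z:\ m\,\mathrm{kl}\big(R_S(G_\rho)\,\|\,z\big)\le K+\ln\tfrac{4\sqrt m}\delta\Big\},$$
$$\mathcal D_\rho=\Big\{z:\ m\,\mathrm{kl}\Big(\tfrac{1+\operatorname{dis}_\rho(S,T)}2\,\Big\|\,\tfrac{1+z}2\Big)\le2K+\ln\tfrac{4\sqrt m}\delta\Big\}.$$

*(b) For $S_1\sim(P_S)^{m_1}$, $S_2\sim(D_S)^{m_2}$ and $T\sim(D_T)^{m'}$,*
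$$\begin{aligned}R_{P_T}(G_\rho)\le{}&R_{S_1}(G_\rho)+\tfrac12\operatorname{dis}_\rho(S_2,T)+\lambda_\rho\\&+\sqrt{\frac{K+\ln\frac{4\sqrt{m_1}}\delta}{2m_1}}+\sqrt{\frac{2K+\ln\frac{8\sqrt{m_2}}\delta}{8m_2}}+\sqrt{\frac{2K+\ln\frac{8\sqrt{m'}}\delta}{8m'}} .\end{aligned}$$

*Proof.* By (2) and (3), $R_{P_T}(G_\rho)\le R_{P_S}(G_\rho)+\frac12\Delta+\lambda_\rho$. We bound the first two terms, using $\mathrm{KL}(\rho^2\|\pi^2)=2K$ and a union bound.

(a) Apply Theorem 4 at level $\delta/2$ to the zero-one loss. This gives $R_{P_S}(G_\rho)\in\mathcal R_\rho$. Apply it again at level $\delta/2$ to the loss $\frac12\big(1+b_g(\mathbf x^t)-b_g(\mathbf x^s)\big)$. With $\widehat\Delta=d_T(\rho)-d_S(\rho)$, we get
$$m\,\mathrm{kl}\Big(\tfrac{1+\widehat\Delta}2\,\Big\|\,\tfrac{1+\Delta}2\Big)\le2K+\ln\tfrac{4\sqrt m}\delta .$$
If $\Delta\le|\widehat\Delta|$, then $\Delta\le\sup\mathcal D_\rho$, because $|\widehat\Delta|\in\mathcal D_\rho$. Otherwise $\widehat\Delta\le|\widehat\Delta|<\Delta$. Since $q\mapsto\mathrm{kl}(q\|p)$ is nonincreasing on $[0,p]$, we may then replace $\widehat\Delta$ by $|\widehat\Delta|$ above, which gives $\Delta\in\mathcal D_\rho$.

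(b) Apply Theorem 4 to the zero-one loss on $S_1$, to $b_g$ on $S_2$ and to $b_g$ on $T$, at levels $\delta/2$, $\delta/4$ and $\delta/4$. By Pinsker's inequality $2(q-p)^2\le\mathrm{kl}(q\|p)$, the three square roots bound, respectively,
$$R_{P_S}(G_\rho)-R_{S_1}(G_\rho),\qquad\tfrac12\big(d_{S_2}(\rho)-d_{D_S}(\rho)\big),\qquad\tfrac12\big(d_{D_T}(\rho)-d_T(\rho)\big).$$
Add these bounds and use $d_T(\rho)-d_{S_2}(\rho)\le\operatorname{dis}_\rho(S_2,T)$. ∎

## References

- P. Alquier. User-friendly introduction to PAC-Bayes bounds. *Foundations and Trends in Machine Learning*, 2024. arXiv:2110.11216.
- S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira and J. W. Vaughan. A theory of learning from different domains. *Machine Learning*, 79:151–175, 2010.
- O. Catoni. *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. Institute of Mathematical Statistics, 2007.
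- P. Germain, A. Habrard, F. Laviolette and E. Morvant. PAC-Bayesian learning and domain adaptation. arXiv:1212.2340, 2012.
- P. Germain, A. Habrard, F. Laviolette and E. Morvant (GHLM). PAC-Bayesian theorems for domain adaptation with specialization to linear classifiers. arXiv:1503.06944, 2015.
- P. Germain, A. Habrard, F. Laviolette and E. Morvant. A new PAC-Bayesian perspective on domain adaptation. *ICML*, 2016. arXiv:1506.04573.
- P. Germain, A. Habrard, F. Laviolette and E. Morvant. PAC-Bayes and domain adaptation. *Neurocomputing*, 2020. arXiv:1707.05712.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.
- C. Huang, Z. Ma and G. Michailidis. Model-agnostic online certificate-driven calibration for time series forecasting under distribution shift. *UAI*, 2026. arXiv:2609.31960.
- A. Lacasse, F. Laviolette, M. Marchand, P. Germain and N. Usunier. PAC-Bayes bounds for the risk of the majority vote and the variance of the Gibbs classifier. *NIPS*, 2006.
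- A. Maurer. A note on the PAC Bayesian theorem. arXiv:cs/0411099, 2004.
- A. Pentina and C. H. Lampert. A PAC-Bayesian bound for lifelong learning. *ICML*, 2014. arXiv:1311.2838.
- M. Seeger. PAC-Bayesian generalisation error bounds for Gaussian process classification. *Journal of Machine Learning Research*, 3:233–269, 2002.
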